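\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mb}{\mathbf}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Key Capacity for Stationary Gaussian Processes with Spectral Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the tradeoff between secret key rate and one-way public communication rate for a class of stationary Gaussian processes that includes bandlimited and multiband sources. Each terminal, and the eavesdropper, observes $n$ samples of a scalar or vector process. Each spectrum may occupy its own closed set of frequencies, provided that the boundary of the set is negligible (countable suffices) and the spectral density is nonsingular almost everywhere on the set. For the converse we assume that the two legitimate processes have maximal correlation below one, or satisfy a Szeg\H{o}-type condition. The solution is a water-filling in which frequency is weighted by minima of the equilibrium densities of the three sets. Within this class, and whenever the key and communication rates are positive, the unweighted formula of Liu, Cuff and Verd\'u is exact if and only if one of the legitimate processes occupies all frequencies. Otherwise more key can be generated, sometimes even against an eavesdropper who is superior at every frequency of the source. We also show that the unweighted formula is achievable for all jointly stationary Gaussian processes.
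\end{abstract}

\section{Introduction}
Alice and Bob observe correlated sequences $X^n$ and $Y^n$. Using one public message of rate $r$ from Alice, they wish to agree on a key that is hidden from Eve, who hears the message and observes $Z^n$. The problem goes back to \cite{maurer,ac}. The largest key rate $R(r)$ was characterized in \cite{cn} for discrete memoryless sources and in \cite{wo} for memoryless Gaussian vectors.

Liu, Cuff and Verd\'u \cite{lcv} proved that rate splitting is optimal for product sources, obtained a water-filling solution for Gaussian product sources, and extended it to scalar stationary Gaussian processes. With $\rho_{XY}(\omega)$ and $\rho_{XZ}(\omega)$ denoting the coherences, their result for processes \cite[Theorem~6]{lcv} can be written as
\begin{align}\label{old}
R(r)=\inf_{\mu>0}\left\{\mu r+\frac1{2\pi}\int\varphi_\mu(\beta(\omega))\dd\omega\right\},
\qquad \beta=\frac{\rho_{XY}^2-\rho_{XZ}^2}{1-\rho_{XY}^2},
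\end{align}
where $\varphi_\mu$ is the elementary function in \eqref{phi} below. Their hypotheses require absolutely summable correlations and force all three spectral densities to be strictly positive. They expected summability to be inessential, and pointed out that their proof does not readily allow zeros in Eve's spectrum. Other work has treated interaction \cite{lcv2}, an additional private link \cite{xc}, lattice codes \cite{llb}, and general degraded sources with unlimited discussion \cite{htw}. We know of no published formula for $R(r)$ that covers bandlimited sources.

One might expect that frequencies carrying no power can simply be left out of \eqref{old}. We show that this is false and find the correct formula. Suppose that the three spectra occupy finite unions of intervals $E_X,E_Y,E_Z$, that the densities are positive almost everywhere on these sets, and that the maximal correlation of the processes of Alice and Bob is below one. Regard each set as a subset of the unit circle, and let $e_X,e_Y,e_Z$ be the densities, relative to $\mathrm d\omega/2\pi$, of their equilibrium measures in the sense of logarithmic potential theory. The scalar case of Theorem~\ref{main} gives
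\begin{align}\label{new}
R(r)=\inf_{\mu>0}\left\{\mu r+\frac1{2\pi}\int\left[a\,\varphi_\mu(\beta)+b\,\varphi_\mu\!\left(\frac{\rho_{XY}^2}{1-\rho_{XY}^2}\right)\right]\dd\omega\right\},
\end{align}
where
\begin{align}\label{ab}
a:=\min\{e_X,e_Y,e_Z\},\qquad b:=\min\{e_X,e_Y\}-a.
\end{align}
If there are no gaps, then $a=1$ and $b=0$, which is \eqref{old}.

The weights arise from extrapolation. A process with a spectral gap can be predicted far beyond the observed block. We prove that, up to $o(n)$ dimensions, $n$ samples centered at the origin reveal the component at frequency $\omega$ for times $|t|\le n\,e(\omega)/2$ and reveal nothing else. The block is therefore close to a product source indexed by time-frequency cells. The weight $a$ counts the cells reached by all three parties, and $b$ counts those reached by Alice and Bob only.

Several ingredients are classical. That spectral formulas for information rates need care when the processes are deterministic is known from \cite{pinsker}. Counting dimensions in time and frequency is in the spirit of \cite{landau,slepian}. For a single measure, the equilibrium density is known to govern the Christoffel--Darboux kernel, both globally \cite{totik00,simon09} and, under a local Szeg\H{o} condition, at scale $1/n$ \cite{totik09}. We take from Totik \cite{totik01} the method of polynomial inverse images. What we add is the joint asymptotic behavior of the observation spaces of several correlated processes with different spectral supports, with no smoothness of the densities. The passage from there to coding uses the Gaussian optimality theorem of \cite{wo} and the one-shot bound of \cite{lcv}.

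\emph{Organization.} Section~\ref{prelim} sets up the model and the class of sources. Section~\ref{results} states the results and gives examples. Section~\ref{finite} reduces the coding problem to an eigenvalue problem, which Section~\ref{approx} solves. Section~\ref{disc} discusses the scope of the results. The appendices contain two deferred proofs and the classical facts that we quote.

\section{Preliminaries}\label{prelim}
\subsection{Key Generation from a Block of Samples}
We use the model of \cite{lcv}, with natural logarithms. From $X^n$, Alice produces, possibly at random, a key $K$ and a message $W$ in finite sets $\mathcal K$ and $\mathcal W$. Bob computes $\hat K$ from $(W,Y^n)$. Put
\begin{align}
\epsilon_n:=\mathbb P[K\ne\hat K],\qquad \nu_n:=\log|\mathcal K|-H(K|W,Z^n).
\end{align}
The pair $(R,r)$ is \emph{achievable} if some sequence of schemes has $\epsilon_n\to0$, $\nu_n\to0$, $\liminf\frac1n\log|\mathcal K|\ge R$ and $\limsup\frac1n\log|\mathcal W|\le r$. By a diagonal argument the achievable pairs form a closed set. The key-communication function $R(r)$ is the supremum of the key rates achievable with communication rate $r$.

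\subsection{Spectra and Water-Filling Functions}
Throughout, $\mathbb X,\mathbb Y,\mathbb Z$ are centered, jointly stationary, jointly Gaussian real vector processes of dimensions $L_X,L_Y,L_Z$. Let $\T=\mathbb R/2\pi\mathbb Z$ be the circle of frequencies and $\mathrm d\lambda=\mathrm d\omega/2\pi$. For $A,B\in\{X,Y,Z\}$ define the spectral measures by
\begin{align}
\mathbb E[B_sA_t^\top]=\int e^{i(t-s)\omega}\dd m_{BA}(\omega).
\end{align}
They may have singular parts. Let $\mb S_{BA}$ be the $\lambda$-density of the absolutely continuous part, and write $m_A=m_{AA}$, $\mb S_A=\mb S_{AA}$. Using Moore--Penrose inverses, set
\begin{align}
\mb\Gamma_{BA}:=\mb S_B^{-1/2}\mb S_{BA}\mb S_A^{-1/2},\qquad
\mb G:=\mb\Gamma_{XY}\mb\Gamma_{YX},\qquad
\mb H:=\mb\Gamma_{XZ}\mb\Gamma_{ZX}.
\end{align}
These are contractions for almost every $\omega$. For scalar processes, $\mb G=\rho_{XY}^2$ and $\mb H=\rho_{XZ}^2$.

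For any Hermitian matrices $\mb 0\preceq\mb G,\mb H\preceq\mb I$ with $\|\mb G\|<1$, let $\beta_j(\mb G,\mb H)$ be the eigenvalues of $(\mb I-\mb G)^{-1}(\mb G-\mb H)$ in decreasing order. The numbers $1+\beta_j$ are the min-max values of $x^*(\mb I-\mb H)x/x^*(\mb I-\mb G)x$. Hence $\beta_j$ is nondecreasing in $\mb G$ and nonincreasing in $\mb H$. If $\|\mb G\|=1$, put $\beta_j(\mb G,\mb H):=\lim_{t\uparrow1}\beta_j(t\mb G,\mb H)\in[-1,\infty]$. For a function $f$ we abbreviate
\begin{align}
f[\mb G,\mb H]:=\sum_j f(\beta_j(\mb G,\mb H)).
\end{align}
At water level $\mu>0$, the communication and key rates of one Gaussian component are
\begin{align}
c_\mu(\beta):=\frac12\log\frac{\beta(1+\mu)}{(1+\beta)\mu},\qquad
k_\mu(\beta):=\frac12\log\frac{1+\beta}{1+\mu}
\end{align}
for $\beta>\mu$, and zero for $\beta\le\mu$. Both are continuous and nondecreasing, and are extended to $\beta=\infty$ by their limits. Differentiation shows that
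\begin{align}\label{phi}
\varphi_\mu(\beta):=k_\mu(\beta)-\mu c_\mu(\beta)
=\max_{s\ge0}\frac12\left[\log(1+(1+\beta)s)-(1+\mu)\log(1+s)\right]
\end{align}
for finite $\beta$, and that the maximizer satisfies $\frac12\log(1+s)=c_\mu(\beta)$. In particular $\varphi_\mu$ is nondecreasing, and is positive exactly when $\beta>\mu$.

\subsection{Bands and Equilibrium Densities}
Identify $\T$ with the unit circle. The \emph{equilibrium measure} $\sigma_E$ of a compact planar set $E$ of positive capacity is the unique probability measure on $E$ that minimizes the energy $\iint\log|z-w|^{-1}\dd\sigma(z)\dd\sigma(w)$. It has no atoms.

\begin{defn}
A \emph{band} is a closed set $E=-E\subseteq\T$ with nonempty interior such that $\sigma_E(\partial E)=0$. A process $\mathbb A$ \emph{fills} the band $E$ if $m_A$ is carried by $E$ and $\mb S_A$ is nonsingular almost everywhere on $E$.
\end{defn}

The condition on $\partial E$ holds whenever $\partial E$ is countable. Thus the whole circle, finite unions of intervals, and such unions with finitely many additional spectral lines are all allowed. The equilibrium measure of a band has a $\lambda$-density $e_E$ (Lemma~\ref{poly}). By Fact~\ref{mono} in Appendix~\ref{review}, $e_E\ge1$ almost everywhere on $E$. Clearly $e_\T=1$, and for an arc the classical formula is
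\begin{align}\label{arc}
e_{[-\alpha,\alpha]}(\omega)=\frac{\cos(\omega/2)}{\sqrt{\sin^2(\alpha/2)-\sin^2(\omega/2)}}\ \ge\ \frac1{\sin(\alpha/2)},\qquad|\omega|<\alpha\le\pi.
\end{align}

\begin{defn}\label{adm}
The source $(\mathbb X,\mathbb Y,\mathbb Z)$ is \emph{admissible} if one of $\mathbb X,\mathbb Y$, called the \emph{anchor}, fills a band $E$, and each of the other two processes either fills some band or has its spectral measure carried by $E$. For each process $\mathbb A$, let $E_A$ be the band that it fills, or $E$ in the second case. If there is a choice, any choice may be made. Put $e_A:=e_{E_A}$.
\end{defn}

The absence of an eavesdropper is modeled by the zero process. If $\mb S_X$ or $\mb S_Y$ is nonsingular almost everywhere, the source is admissible whatever the other two processes are.

\section{Main Results}\label{results}
\subsection{Key-Communication Function in the Presence of Spectral Gaps}
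For an admissible source, define $a$ and $b$ by \eqref{ab}, and let
\begin{align}\label{Lf}
\cL(f):=\int\left\{a\,f[\mb G,\mb H]+b\,f[\mb G,\mb 0]\right\}\dd\lambda.
\end{align}
The converse needs one of the following two conditions. Neither involves Eve.
\begin{itemize}
\item[(A)] The maximal correlation $\rho_*$ of $\mathbb X$ and $\mathbb Y$, that is, the supremum of the correlation coefficient between finite linear combinations of their samples, is below one. For absolutely continuous spectra this means $\operatorname{ess\,sup}\|\mb G\|<1$.
\item[(B)] $\int\log\det(\mb I-\mb G)\dd\lambda>-\infty$, and $\int\log\det\mb S_A\dd\lambda>-\infty$ for $A=X$ or $A=Y$.
\end{itemize}

\begin{theorem}\label{main}
Let the source be admissible.
\begin{enumerate}
\item For every $\mu>0$, $R(\cL(c_\mu))\ge\cL(k_\mu)$, where the right side may be infinite.
\item If (A) or (B) holds, then for every $r\ge0$,
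\begin{align}\label{mainformula}
R(r)=\inf_{\mu>0}\{\mu r+\cL(\varphi_\mu)\}.
\end{align}
In this case either $R\equiv0$, or the graph of $R$ over $r>0$ is traced by $r=\cL(c_\mu)$, $R=\cL(k_\mu)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{main} contains \cite[Theorem~6]{lcv}. There the densities are continuous and positive, so $a=1$ and $b=0$, and the two coherences never equal one simultaneously. If $\log(1-\rho_{XY}^2)$ is integrable, then (B) holds. If it is not, then $\cL(k_\mu)=\infty$, because $1-\rho_{XZ}^2$ is bounded away from zero where $\rho_{XY}$ is near one, and part 1) suffices.
\end{remark}

\begin{remark}
For an admissible source satisfying (A), the proof also gives the mutual information rate:
\begin{align}\label{mi}
\lim_{n\to\infty}\frac1nI(X^n;Y^n)=-\frac12\int\min\{e_X,e_Y\}\log\det(\mb I-\mb G)\dd\lambda.
\end{align}
\end{remark}

In the first two examples the processes are scalar, $0<\rho<1$, and \eqref{mainformula} takes the form
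\begin{align}\label{kappa}
R(r)=\frac\kappa2\log\frac{1-\rho^2e^{-2r/\kappa}}{1-\rho^2}.
\end{align}

\begin{example}[Overlapping Bands]
Let the spectra be absolutely continuous, with $S_X=1_{\{|\omega|\le2\pi/3\}}$, $S_Y=1_{\{\pi/3\le|\omega|\le\pi\}}$, $S_{XY}=\rho$ on the overlap, and no eavesdropper. The overlap has $\lambda$-measure $1/3$, so \eqref{old} would give \eqref{kappa} with $\kappa=1/3$. Here $e_Y(\omega)=e_X(\pi-\omega)$, and integrating \eqref{arc} gives the true value
\begin{align}
\kappa=\int\min\{e_X,e_Y\}\dd\lambda=\frac2\pi\int_{\pi/3}^{\pi/2}e_X\dd\omega=\frac4\pi\arcsin\frac13\approx0.433.
\end{align}
\end{example}

\begin{example}[A Superior Eavesdropper]\label{exeve}
Let $\mathbb X$ have spectral measure $1_{[-\alpha,\alpha]}\dd\lambda$ with $0<\alpha<\pi$. Let $\mathbb Y=\rho\mathbb X+\sqrt{1-\rho^2}\,\mathbb X'$, where $\mathbb X'$ is an independent copy of $\mathbb X$. Eve observes $\mathbb X$ in independent white noise of variance $\delta>0$, where $1/(1+\delta)>\rho^2$. Then $\rho_{XZ}>\rho_{XY}$ throughout the band, and \eqref{old} gives zero. However, $e_Z=1$ and $b=e_X-1$ on the band. Hence \eqref{kappa} holds with $\kappa=1-\alpha/\pi$, no matter how small $\delta$ is.
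\end{example}

\begin{example}[A Common Spectral Line]\label{exline}
Part 2) fails if (A) and (B) are both dropped. Let $X_t=(-1)^t\xi+X'_t$ and $Y_t=(-1)^t\xi+Y'_t$, with no eavesdropper. Here $\xi,\mathbb X',\mathbb Y'$ are independent with unit variance, and $\mathbb X',\mathbb Y'$ fill $[-\alpha,\alpha]$, $\alpha<\pi$. The source is admissible and $\mb G=\mb 0$, so \eqref{mainformula} would give zero. The filter $((1-z)/2)^{n-1}$ lets each terminal estimate $\xi$ with error variance at most $v_n=\sin^{2n-2}(\alpha/2)$. Let $U$ be Alice's estimate plus independent Gaussian noise of variance $v_n$. Then $I(U;X^n|Y^n)\le\frac12\log3$ and $I(U;X^n)\ge\frac12\log(1/v_n)$. Lemma~\ref{ach} below gives $R(0)\ge-\log\sin(\alpha/2)>0$.
\end{example}

\subsection{Range of Validity of the Unweighted Formula}
For any source, let $\cL_0(f):=\int f[\mb G,\mb H]\dd\lambda$ and
\begin{align}
R_0(r):=\inf_{\mu>0}\{\mu r+\cL_0(\varphi_\mu)\}.
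\end{align}
For scalar processes this is the right side of \eqref{old}.

\begin{theorem}\label{second}
\leavevmode
\begin{enumerate}
\item For all jointly stationary Gaussian processes and all $\mu>0$, $R(\cL_0(c_\mu))\ge\cL_0(k_\mu)$.
\item Suppose that the source is admissible and satisfies (A) or (B). If $\mb S_X$ or $\mb S_Y$ is nonsingular almost everywhere on $\T$, then $R=R_0$. Otherwise $R(r)>R_0(r)$ for every $r>0$ with $R(r)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appsecond}.
\end{proof}

Part 1), and the equality in part 2), place no condition on Eve's spectrum. They therefore cover the zeros of $S_Z$ discussed at the end of \cite[Section~V]{lcv}.

\section{Reduction to the Eigenvalues of a Finite Block}\label{finite}
Discard linearly redundant coordinates of $X^n,Y^n,Z^n$ and whiten $X^n$. In these coordinates, write
\begin{align}
\mb\Sigma_{X^n|Y^n}=\mb I-\mb G_n,\qquad\mb\Sigma_{X^n|Z^n}=\mb I-\mb H_n.
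\end{align}
Generalized eigenvalues were used in \cite{wo} to describe the limit $r\to\infty$, and $\beta_1$ was used in \cite[Theorem~5]{lcv} for the limit $r\to0$. The two lemmas of this section are short consequences of the following results of those papers.

\begin{fact}[\cite{wo}; see {\cite[Fact~1]{lcv}}]\label{WO}
Let $X,Y,Z$ be jointly Gaussian vectors such that $(X,Y)$ and $(X,Z)$ have nonsingular covariance matrices, and let $(K,W)-X-(Y,Z)$. There is a vector $U$, jointly Gaussian with $X$, such that $U-X-(Y,Z)$ and
\begin{align*}
I(U;X|Y)\le I(K,W;X|Y),\qquad I(U;Y)-I(U;Z)\ge I(K;Y|W)-I(K;Z|W).
\end{align*}
\end{fact}

\begin{fact}[{\cite[Theorem~7]{lcv}}, slightly weakened]\label{oneshot}
Let $U-X-(Y,Z)$, let $M,M_1,M_2$ be positive integers, and let $\imath$ denote information density. Put
\begin{align*}
T_X&:=\inf_{x>0}\left\{\mathbb P[\imath(U;X)>x]+\tfrac12\sqrt{e^x/(MM_1M_2)}\right\},\\
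T_Y&:=\inf_{x>0}\left\{\mathbb P[\imath(U;Y)\le\log(M_1M_2)+x]+e^{-x}\right\},\\
T_Z&:=\inf_{x>0}\left\{\mathbb P[\imath(U;Z)>x]+\tfrac12\sqrt{e^x/M_2}\right\}.
\end{align*}
For $0<\delta<e^{-1}M_1^{3/2}$ there is a scheme with $|\mathcal W|=M$, $|\mathcal K|=M_1$, error probability at most $2(T_X+T_Y)$, and
$\log M_1-H(K|W,Z)\le(12T_X+8T_Z+8\delta)\log(M_1^{3/2}/\delta)$.
\end{fact}

\begin{lemma}\label{conv}
Suppose that $\|\mb G_n\|<1$ for all $n$, and let $\mu>0$. Then
\begin{align}\label{convb}
R(r)\le\mu r+\limsup_{n\to\infty}\frac1n\varphi_\mu[\mb G_n,\mb H_n].
\end{align}
Moreover, there is a vector $U$, equal to a linear function of $X^n$ plus independent white Gaussian noise, with
\begin{align}\label{opt}
I(U;X^n|Y^n)=c_\mu[\mb G_n,\mb H_n],\qquad I(U;Y^n)-I(U;Z^n)=k_\mu[\mb G_n,\mb H_n].
\end{align}
\end{lemma}
\begin{proof}
Change coordinates so that $\mb\Sigma_{X^n|Y^n}=\mb I$ and $\mb\Sigma_{X^n|Z^n}=\mb D:=\operatorname{diag}(1+\beta_j)$. A Gaussian test channel with $I(U;X^n)<\infty$ is equivalent to $U=\mb C^{1/2}X^n+\mathcal N(0,\mb I)$ for some $\mb C\succeq\mb0$. For this channel,
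\begin{align}
I(U;X^n|Y^n)=\tfrac12\log\det(\mb I+\mb C),\qquad I(U;X^n|Z^n)=\tfrac12\log\det(\mb I+\mb C\mb D),
\end{align}
and the second quantity minus the first is $I(U;Y^n)-I(U;Z^n)$. A diagonal $\mb C$ whose entries are the maximizers in \eqref{phi} gives \eqref{opt}. For general $\mb C$ with decreasing eigenvalues $s_j$, Horn's log-majorization \cite[Chapter~III]{bhatia} gives $\det(\mb I+\mb C\mb D)\le\prod_j(1+s_j(1+\beta_j))$. Hence
\begin{align}\label{gaussb}
I(U;Y^n)-I(U;Z^n)-\mu I(U;X^n|Y^n)\le\varphi_\mu[\mb G_n,\mb H_n].
\end{align}
Now take any scheme. By Fano's inequality, $h_n:=H(K|W,Y^n)\le\epsilon_n\log|\mathcal K|+\log2$. Also
\begin{align}
I(K;Y^n|W)-I(K;Z^n|W)=\log|\mathcal K|-\nu_n-h_n,\qquad I(K,W;X^n|Y^n)\le\log|\mathcal W|+h_n.
\end{align}
If $\|\mb H_n\|<1$, Fact~\ref{WO} and \eqref{gaussb} yield
\begin{align}
(1-(1+\mu)\epsilon_n)\log|\mathcal K|\le\mu\log|\mathcal W|+\varphi_\mu[\mb G_n,\mb H_n]+\nu_n+(1+\mu)\log2.
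\end{align}
If $\|\mb H_n\|=1$, the same inequality follows by adding noise to $Z^n$, which cannot increase $\nu_n$, and letting the noise vanish with $n$ fixed. This proves \eqref{convb}.
\end{proof}

\begin{lemma}\label{ach}
Let $U_n$ be a linear function of $X^n$ plus independent white Gaussian noise. If
$\limsup\frac1nI(U_n;X^n|Y^n)\le r$ and $\liminf\frac1n[I(U_n;Y^n)-I(U_n;Z^n)]\ge R$,
then $(R,r)$ is achievable.
\end{lemma}
\begin{proof}
In canonical coordinates, each of the three centered information densities has the law of $\sum_j\rho_j\xi_j\xi_j'$. The sum has at most $nL_X$ terms, $|\rho_j|<1$, and the $\xi_j,\xi'_j$ are independent standard Gaussians. Its moment generating function is at most $(1-t^2)^{-nL_X/2}$ for $|t|<1$. So for each $\eta>0$, deviations larger than $\eta n$ have exponentially small probability, however ill-conditioned the covariance matrices are.

We may assume $R>0$. For $0<7\eta<R$ take
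\begin{align}
M=\lceil e^{n(r+7\eta)}\rceil,\qquad M_1=\lceil e^{n(R-7\eta)}\rceil,\qquad M_2=\lceil e^{I(U_n;Y^n)-n(R-4\eta)}\rceil.
\end{align}
For large $n$ we have $\log(MM_1M_2)\ge I(U_n;X^n)+3\eta n$, $\log(M_1M_2)\le I(U_n;Y^n)-3\eta n+\log4$, and $\log M_2\ge I(U_n;Z^n)+3\eta n$. Thus $T_X,T_Y,T_Z$ decay exponentially. Apply Fact~\ref{oneshot} with $\delta=e^{-n}$, and then let $\eta\downarrow0$.
\end{proof}

\section{Time-Frequency Approximation and Proof of Theorem~\ref{main}}\label{approx}
It remains to find the limit of $\frac1nf[\mb G_n,\mb H_n]$. The circulant approximation of \cite{lcv} cannot be used here, because $\mb G_n$ and $\mb H_n$ involve inverses of nearly singular Toeplitz matrices. We work instead with the subspaces spanned by the observations.

\subsection{Observation Spaces and Wave Packets}
Let $\cH_A$ be the closed complex linear span of all coordinates of all samples of $\mathbb A$. The spectral representation \cite{rozanov} identifies $\cH_A$ with the space $L^2(m_A)$ of $\mathbb C^{L_A}$-valued functions, through $\xi^\top A_t\leftrightarrow e^{it\omega}\xi$. The inner product of $f\in\cH_A$ and $g\in\cH_B$ is $\int g^*\dd m_{BA}\,f$. Let $P_A$ be the orthogonal projection onto the span of the $n$ observed samples. By stationarity we may center the common observation window. The range of $P_A$ then contains all trigonometric polynomials of degree at most $(n-1)/2$, and has dimension at most $nL_A$. On the range of $P_X$,
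\begin{align}\label{GH}
\mb G_n=P_XP_YP_X,\qquad\mb H_n=P_XP_ZP_X.
\end{align}

Fix a Lebesgue null set carrying the singular part of the joint spectral measure. Define a contraction $J_A\colon L^2(\lambda;\mathbb C^{L_A})\to\cH_A$ by letting $J_Af$ equal $\mb S_A^{-1/2}f$ off that set and zero on it. Since the joint density is positive semidefinite, $\mb S_{BA}=\mb S_B^{1/2}\mb\Gamma_{BA}\mb S_A^{1/2}$. Hence $J_Af$ and $J_B\mb\Gamma_{BA}f$ have the same inner product with every $g\in\cH_B$, and
\begin{align}\label{JJ}
J_B^*J_A=\mb\Gamma_{BA},\qquad P_BJ_A=P_BJ_B\mb\Gamma_{BA},
\end{align}
where $\mb\Gamma_{BA}$ acts by multiplication.

Divide $\T$ into $N$ equal arcs, called \emph{cells}. A bar over a function denotes the step function of its cell averages, which converges to the function in $L^1(\lambda)$ as $N\to\infty$. The \emph{wave packets}
\begin{align}
u_{I,l}(\omega):=\sqrt N\,1_I(\omega)e^{ilN\omega},\qquad I\text{ a cell},\quad l\text{ an integer},
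\end{align}
form an orthonormal basis of $L^2(\lambda)$. One may think of $u_{I,l}$ as located at frequency $I$ and time $lN$. Put
\begin{align}\label{Lambda}
\Lambda_A:=\{u_{I,l}\colon 2|l|N\le n\,\bar e_A(I)\}.
\end{align}
This set has $n\bar e_A(I)/N+O(1)$ elements in the cell $I$, and $n+O(N)$ in total.

We identify a packet $u$ with the isometry $\xi\mapsto u\xi$ from $\mathbb C^{L_A}$ into $L^2(\lambda;\mathbb C^{L_A})$, and write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. For scalar processes, $J_Au$ is simply a random variable and $\|J_Au\|_2^2$ is its variance. A quantity $q(n,N)$ is called \emph{negligible} if $\lim_{N\to\infty}\limsup_{n\to\infty}|q(n,N)|/n=0$.

\subsection{The Span of a Block of Samples}
For a real trigonometric polynomial $\tau$ of degree $d\ge1$, define
\begin{align}
e_\tau:=\frac{|\tau'|}{d\sqrt{1-\tau^2}}\,1_{\{|\tau|<1\}}.
\end{align}

\begin{lemma}\label{poly}
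The equilibrium measure of a band $E$ has a density $e_E$. For every $\eta>0$ there is a nonconstant real trigonometric polynomial $\tau$ with $|\tau|\le1$ on $E$ and $\int|e_\tau-e_E|\dd\lambda\le\eta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apppoly}.
\end{proof}

The next lemma is the central step. Its first part constructs extrapolators for the packets in $\Lambda_A$. Its second part shows that these packets use up all the available dimensions.

\begin{lemma}\label{block}
Let $m_A$ be carried by the band $E_A$.
\begin{enumerate}
\item $\sum_{u\in\Lambda_A}\|(1-P_A)J_Au\|_2^2$ is negligible.
\item If $\mathbb A$ fills $E_A$, then $\sum_{u\notin\Lambda_A}\|P_AJ_Au\|_2^2$ and $\|P_A-P'_A\|_2^2$ are negligible, where $P'_A:=\sum_{u\in\Lambda_A}(J_Au)(J_Au)^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) It suffices to fix a unit vector $\xi\in\mathbb C^{L_A}$ and to show that $\sum_{u\in\Lambda_A}\|Qu\|^2$ is negligible, where $Qf:=(1-P_A)J_A(f\xi)$ is a contraction on scalar functions.

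Fix $\eta\in(0,\frac12)$ and take $\tau$, of degree $d$, from Lemma~\ref{poly}. On $\{|\tau|\le1\}\supseteq E_A$ put $\vartheta:=\arccos\tau$. Call a cell \emph{good} if $|\tau|<1$ and $\tau'\ne0$ on its closure. On a good cell, $\vartheta$ is a smooth diffeomorphism onto a subinterval of $(0,\pi)$, and $|\vartheta'|=d\,e_\tau$. Let $\underline e_\tau$ equal $\min_Ie_\tau$ on each good cell $I$ and zero elsewhere. By dominated convergence, $\underline e_\tau\to e_\tau$ in $L^1$ as $N\to\infty$. Let $\Lambda'$ consist of the $u_{I,l}$ with $I$ good and
\begin{align}\label{Lprime}
2|l|N\le(1-2\eta)\,n\,\underline e_\tau(I).
\end{align}
Counting cell by cell gives
\begin{align}\label{count}
\limsup_{N\to\infty}\limsup_{n\to\infty}\frac{|\Lambda_A\setminus\Lambda'|}n\le\int(e_A-(1-2\eta)e_\tau)^+\dd\lambda\le3\eta.
\end{align}
Since $\eta$ is arbitrary, it is enough to fix $N$ and a good cell $I$, and to show that the packets of $\Lambda'$ in $I$ contribute $o(n)$.

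For integers $j$, let $v_j:=1_I|\vartheta'|^{1/2}e^{ij\vartheta}$. Parseval's identity in the variable $\vartheta$ gives $\sum_j|\langle f,v_j\rangle|^2=\|f\|^2$ for $f\in L^2(I)$. Put
\begin{align}
j_n:=\left\lfloor\frac{(1-\eta)n}{2d}\right\rfloor,\qquad F:=\sum_{|j|\le j_n}v_jv_j^*,
\end{align}
so that $0\preceq F\preceq1$ on $L^2(I)$.

We first show that $F$ nearly fixes each $u=u_{I,l}\in\Lambda'$. For $|j|>j_n$, \eqref{Lprime} implies $|l|N\le(1-\eta)|j|\min_I|\vartheta'|$. The phase $\psi(\omega)=lN\omega-j\vartheta(\omega)$ therefore satisfies $|\psi'|\ge\eta|j|\min_I|\vartheta'|$ and $|\psi''|\le|j|\max_I|\vartheta''|$ on $I$. One integration by parts gives $|\langle u,v_j\rangle|\le C/|j|$, with $C$ independent of $n,l,j$. Hence, uniformly in $u$,
\begin{align}\label{tail}
\|(1-F)u\|^2\le\langle(1-F)u,u\rangle=\sum_{|j|>j_n}|\langle u,v_j\rangle|^2=O(1/n).
\end{align}

Next we show that
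\begin{align}\label{extrap}
\max_{|j|\le j_n}\|Qv_j\|\to0.
\end{align}
We have $J_A(v_j\xi)=ge^{ij\vartheta}$, where $g:=J_A(v_0\xi)$ vanishes off $I$ and does not depend on $n$ or $j$. The function $g/\sin\vartheta$, taken to be zero off $I$, also belongs to $L^2(m_A)$. Given $\delta>0$, choose vector trigonometric polynomials $p$ and $q$ within $\delta$ of $g$ and $g/\sin\vartheta$ in $L^2(m_A)$. Since $\vartheta$ is real on $E_A$, the function
\begin{align}
p\cos j\vartheta+iq\sin\vartheta\sin j\vartheta
=p\cos j\vartheta+\frac i2q\,[\cos(j-1)\vartheta-\cos(j+1)\vartheta]
\end{align}
is within $2\delta$ of $ge^{ij\vartheta}$ for every $j$. Now $\cos j\vartheta$ is the Chebyshev polynomial of degree $|j|$ evaluated at $\tau$. So for $|j|\le j_n$, the displayed function agrees on $E_A$ with a trigonometric polynomial of degree at most $(j_n+1)d+\max\{\deg p,\deg q\}$. For large $n$ this degree is below $(n-1)/2$, and the function lies in the range of $P_A$. This proves \eqref{extrap}.

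Summing over the $O(n)$ orthonormal packets of $\Lambda'$ in $I$, and using \eqref{tail}, $F^2\preceq F$ and \eqref{extrap}, we obtain
\begin{align}
\sum_u\|Qu\|^2\le2\|QF\|_2^2+O(1)\le2\sum_{|j|\le j_n}\|Qv_j\|^2+O(1)=o(n).
\end{align}

2) We have
\begin{align}
\sum_{u\in\Lambda_A}\|J_Au\|_2^2=n\int\bar e_A\rank\mb S_A\dd\lambda+O(N).
\end{align}
The integral tends to $L_A$ as $N\to\infty$, because $\mathbb A$ fills $E_A$. By part 1), the quantity
\begin{align}
\tr(P_AP'_A)=\sum_{u\in\Lambda_A}\|P_AJ_Au\|_2^2
\end{align}
differs negligibly from $nL_A$. The same sum over all packets equals $\|P_AJ_A\|_2^2\le nL_A$, which proves the first claim. Since $0\preceq P'_A\preceq1$, we also have $\|P_A-P'_A\|_2^2\le nL_A+L_A|\Lambda_A|-2\tr(P_AP'_A)$, which proves the second.
\end{proof}

\subsection{Limiting Distribution of the Eigenvalues}
Within each cell the sets \eqref{Lambda} are nested. This is the origin of the minima in \eqref{ab}.

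\begin{lemma}\label{trace}
Let the source be admissible with anchor $A_0$, and let $A_1,\dots,A_k\in\{X,Y,Z\}$, $k\ge1$. Then
\begin{align}
\lim_{n\to\infty}\frac1n\tr(P_{A_k}\cdots P_{A_1}P_{A_0})
=\int\Big(\min_{0\le j\le k}e_{A_j}\Big)\tr(\mb\Gamma_{A_0A_k}\mb\Gamma_{A_kA_{k-1}}\cdots\mb\Gamma_{A_1A_0})\dd\lambda.
\end{align}
\end{lemma}
\begin{proof}
Put $T:=P_{A_k}\cdots P_{A_1}$, so that $\|T\|_2^2=O(n)$. By Lemma~\ref{block} and the Cauchy--Schwarz inequality, $\tr(TP_{A_0})$ differs negligibly from
\begin{align}\label{trsum}
\tr(TP'_{A_0})=\sum_{u\in\Lambda_{A_0}}\tr\left[(J_{A_0}u)^*\,T\,J_{A_0}u\right].
\end{align}
For any two processes $A,B$, let
\begin{align}
\Delta_{BA}(u):=P_BJ_Au-1_{\Lambda_B}(u)\,J_Bu\,\bar{\mb\Gamma}_{BA},
\end{align}
where $\bar{\mb\Gamma}_{BA}$ is evaluated on the cell of $u$. By \eqref{JJ},
\begin{align}
\|\Delta_{BA}(u)\|_2\le\|(\mb\Gamma_{BA}-\bar{\mb\Gamma}_{BA})u\|_2+\|(P_B-1_{\Lambda_B}(u))J_Bu\|_2.
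\end{align}
Over $u\in\Lambda_{A_0}$, the squares of the first term sum to $n\int\bar e_{A_0}\|\mb\Gamma_{BA}-\bar{\mb\Gamma}_{BA}\|_2^2\dd\lambda+O(N)$. This is negligible, because $\bar e_{A_0}$ converges in $L^1$ and $\bar{\mb\Gamma}_{BA}$ converges boundedly in measure. The squares of the second term also have a negligible sum. If $\mathbb B$ fills $E_B$, this follows from both parts of Lemma~\ref{block}. Otherwise $\Lambda_B=\Lambda_{A_0}$ by Definition~\ref{adm}, and part 1) is enough. Thus $\sum_{u\in\Lambda_{A_0}}\|\Delta_{BA}(u)\|_2^2$ is negligible. Since $|\Lambda_{A_0}|=n+O(N)$, so is the same sum without squares.

All the operators involved are contractions. Applying the factors of $T$ one at a time gives
\begin{align}
\Big\|TJ_{A_0}u-\prod_{j=1}^k1_{\Lambda_{A_j}}(u)\,J_{A_k}u\,\bar{\mb\Gamma}_{A_kA_{k-1}}\cdots\bar{\mb\Gamma}_{A_1A_0}\Big\|_2\le\sum_{j=1}^k\|\Delta_{A_jA_{j-1}}(u)\|_2.
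\end{align}
By \eqref{JJ}, $(J_{A_0}u)^*J_{A_k}u=\bar{\mb\Gamma}_{A_0A_k}$. The cell $I$ contains $n\min_j\bar e_{A_j}(I)/N+O(1)$ packets of $\bigcap_{j=0}^k\Lambda_{A_j}$. Hence \eqref{trsum} differs negligibly from
\begin{align}
n\int\Big(\min_j\bar e_{A_j}\Big)\tr(\bar{\mb\Gamma}_{A_0A_k}\bar{\mb\Gamma}_{A_kA_{k-1}}\cdots\bar{\mb\Gamma}_{A_1A_0})\dd\lambda.
\end{align}
Divide by $n$, let $n\to\infty$, and then let $N\to\infty$.
\end{proof}

\begin{lemma}\label{limit}
Let the source be admissible and satisfy (A). If $f$ is continuous on $[-1,\infty)$ and vanishes on $[-1,0]$, then
$\frac1nf[\mb G_n,\mb H_n]\to\cL(f)$.
\end{lemma}
\begin{proof}
Let $w$ be a word in two noncommuting letters in which the first letter occurs. By \eqref{GH}, $\tr w(\mb G_n,\mb H_n)$ is the trace of a cyclic product of projections containing both $P_X$ and $P_Y$. We can therefore rotate the product so that its last factor belongs to the anchor. Lemma~\ref{trace} gives
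\begin{align}\label{words}
\frac1n\tr w(\mb G_n,\mb H_n)\to\int\{a\tr w(\mb G,\mb H)+b\tr w(\mb G,\mb0)\}\dd\lambda.
\end{align}
Indeed, if the second letter occurs, then the weight in that lemma is $a$ and $w(\mb G,\mb0)=\mb0$. If it does not occur, the weight is $a+b$.

By (A) and \eqref{JJ}, $\|\mb G_n\|\le\rho_*^2$, and $\|\mb G\|\le\rho_*^2$ almost everywhere. So all the $\beta_j$ lie in $[-1,\beta_*]$, where $\beta_*=\rho_*^2/(1-\rho_*^2)$. For a polynomial $p$,
\begin{align}
p[\mb G,\mb H]-p[\mb0,\mb H]=\tr p\Big(\sum_{k\ge0}\mb G^k(\mb G-\mb H)\Big)-\tr p(-\mb H)
\end{align}
expands into a series of traces of words containing $\mb G$. After division by the matrix size, this series converges absolutely and uniformly over $\|\mb G\|\le\rho_*^2$, $\|\mb H\|\le1$. Hence \eqref{words} implies
\begin{align}
\frac{p[\mb G_n,\mb H_n]-p[\mb0,\mb H_n]}n\to\int\left\{a\,(p[\mb G,\mb H]-p[\mb0,\mb H])+b\,(p[\mb G,\mb0]-p[\mb0,\mb0])\right\}\dd\lambda.
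\end{align}
Both sides are bounded in absolute value by $2L_X\max_{[-1,\beta_*]}|p|$. By the Weierstrass theorem, $p$ may be replaced by $f$. The subtracted terms then vanish, since $\beta_j(\mb0,\cdot)\le0$.
\end{proof}

Applying Lemma~\ref{limit} with no eavesdropper and $f(\beta)=\frac12\log(1+\beta^+)$ proves \eqref{mi}.

\subsection{Proof of Theorem~\ref{main}}
For $0<t<1$, let $\mathbb Y^t:=\sqrt t\,\mathbb Y+\sqrt{1-t}\,\mathbb Y'$, where $\mathbb Y'$ is an independent copy of $\mathbb Y$. This process has the same spectral measure as $\mathbb Y$. The source $(\mathbb X,\mathbb Y^t,\mathbb Z)$ is thus admissible with the same bands, and it satisfies (A). It has $t\mb G$ and $t\mb G_n$ in place of $\mb G$ and $\mb G_n$. Let $\cL^t$ be its functional \eqref{Lf}.

\emph{Achievability.} By \eqref{opt} and Lemmas~\ref{ach} and~\ref{limit}, the pair $(\cL^t(k_\mu),\cL^t(c_\mu))$ is achievable for this source. It is also achievable for the original source, since Bob can simulate $\mathbb Y'$ and fix the realization that minimizes the error probability. As $t\uparrow1$, we have $\cL^t(c_\mu)\le\cL(c_\mu)$, and $\cL^t(k_\mu)\uparrow\cL(k_\mu)$ by monotone convergence. This proves part 1).

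\emph{Converse.} By Lemma~\ref{conv}, the inequality $\le$ in \eqref{mainformula} follows once we know that $\|\mb G_n\|<1$ and
\begin{align}\label{goal}
\limsup_{n\to\infty}\frac1n\varphi_\mu[\mb G_n,\mb H_n]\le\cL(\varphi_\mu).
\end{align}
Under (A), this is Lemma~\ref{limit}.

Assume (B), say with $\int\log\det\mb S_X\dd\lambda>-\infty$. Dropping the singular part of the joint spectrum and taking a Schur complement at each frequency shows that the conditional covariance matrix of the unwhitened $X^n$ given $Y^n$ dominates the block Toeplitz matrix of $\mb S_X^{1/2}(\mb I-\mb G)\mb S_X^{1/2}$. That matrix is nonsingular, so $\|\mb G_n\|<1$. Applying Fact~\ref{szego} to it and to $m_X$ gives
\begin{align}\label{miup}
\limsup_{n\to\infty}\left[-\frac1n\log\det(\mb I-\mb G_n)\right]=\limsup_{n\to\infty}\frac2nI(X^n;Y^n)\le-\int\log\det(\mb I-\mb G)\dd\lambda.
\end{align}
These conclusions are symmetric in $X$ and $Y$, so they also hold if (B) is satisfied through $\mb S_Y$.

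By \eqref{phi}, $\varphi_\mu(\beta)-\varphi_\mu(\beta')\le\frac12\log\frac{1+\beta}{1+\beta'}$ for $\beta\ge\beta'>-1$. Moreover $\prod_j(1+\beta_j(\mb G,\mb H))=\det(\mb I-\mb H)/\det(\mb I-\mb G)$. Together with the monotonicity of $\beta_j$, this gives
\begin{align}\label{compare}
\varphi_\mu[\mb G_n,\mb H_n]\le\varphi_\mu[t\mb G_n,\mb H_n]+\frac12\log\frac{\det(\mb I-t\mb G_n)}{\det(\mb I-\mb G_n)},
\end{align}
first for $\|\mb H_n\|<1$ and then in general by continuity. Under (B), one of $E_X,E_Y$ is $\T$, so $\min\{e_X,e_Y\}=1$ almost everywhere on $\{\mb G\ne\mb0\}$. Apply Lemma~\ref{limit} and \eqref{mi} to $(\mathbb X,\mathbb Y^t,\mathbb Z)$, and use \eqref{miup} and \eqref{compare}. The left side of \eqref{goal} is then at most
\begin{align}
\cL^t(\varphi_\mu)+\frac12\int\log\frac{\det(\mb I-t\mb G)}{\det(\mb I-\mb G)}\dd\lambda.
\end{align}
The first term is at most $\cL(\varphi_\mu)$. The second vanishes as $t\uparrow1$, by (B) and dominated convergence. This proves \eqref{goal}.

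\emph{Matching the bounds.} If $\cL(c_\mu)=0$ for all $\mu$, then $\cL(\varphi_\mu)=0$ for all $\mu$, and both sides of \eqref{mainformula} vanish. Otherwise $\cL(c_\mu)\to\infty$ as $\mu\downarrow0$, by monotone convergence. Since $c_\mu\le\frac12\log(1+1/\mu)$, the function $\mu\mapsto\cL(c_\mu)$ is continuous and tends to zero as $\mu\to\infty$. So each $r>0$ equals $\cL(c_\mu)$ for some $\mu$, and part 1) gives $R(r)\ge\cL(k_\mu)=\mu r+\cL(\varphi_\mu)$. Finally, $\varphi_\mu[\mb G,\cdot]\le-\frac12\log\det(\mb I-\mb G)$, which is integrable against $a+b$ under (A) or (B). Hence $\cL(\varphi_\mu)\to0$ as $\mu\to\infty$, which settles $r=0$. \qed

\section{Discussion}\label{disc}
The reasoning behind \eqref{old} treats a stationary source as a product source with equally many components per unit of bandwidth. Lemma~\ref{block} shows that the product structure survives spectral gaps, but the counting changes. A process that fills a band retains all of its degrees of freedom, and they are spread over the band according to its equilibrium measure.

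The additional key relies on exact observations. Under (A), adding any positive amount of white noise to Bob's process makes the unweighted formula exact, by Theorem~\ref{second}. The key capacity can therefore be discontinuous at zero noise. Likewise, the term $b$, which accounts for all of the key in Example~\ref{exeve}, relies on Eve being confined to the same $n$ sampling times.

We have not determined $R(r)$ for inadmissible sources, such as those in which both legitimate processes have densities of deficient rank. There the dimension count in Lemma~\ref{block} need not be tight. Nor have we determined it when (A) and (B) both fail, in which case a single dimension can contribute a positive key rate, as in Example~\ref{exline}. The lower bound in Theorem~\ref{second} holds in both situations.

\appendices
\section{Proof of Lemma~\ref{poly}}\label{apppoly}
Let $\tilde E:=\cos E\subseteq[-1,1]$. By uniqueness, $\sigma_E$ is symmetric. The identity
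\begin{align}
2|\cos\omega-\cos\omega'|=|e^{i\omega}-e^{i\omega'}|\,|e^{i\omega}-e^{-i\omega'}|
\end{align}
shows that the image of a symmetric probability measure under the cosine has twice its energy plus $\log2$. So $\sigma_{\tilde E}$ is the image of $\sigma_E$. Since $E$ is a band and $\sigma_E$ has no atoms, the interior of $\tilde E$ in $\mathbb R$ has $\sigma_{\tilde E}$-measure one.

The closed $1/k$-neighborhood of $\tilde E$ in $\mathbb R$ is a finite union of intervals. Move its endpoints by less than $1/k$ using Fact~\ref{inverse}. This gives a set $F_k=p_k^{-1}([-1,1])$ that contains $\tilde E$ and lies within distance $2/k$ of it. The energy of $\sigma_{F_k}$ is at most that of $\sigma_{\tilde E}$, and every weak limit point of $(\sigma_{F_k})$ is carried by $\tilde E$. By lower semicontinuity of the energy and uniqueness of its minimizer, $\sigma_{F_k}\to\sigma_{\tilde E}$ weakly. Consequently
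\begin{align}
\liminf_{k\to\infty}\sigma_{F_k}(\tilde E)\ge\sigma_{\tilde E}(\operatorname{int}\tilde E)=1.
\end{align}
By Fact~\ref{mono}, $\sigma_{F_k}\le\sigma_{\tilde E}$ on $\tilde E$. The convergence therefore holds in total variation. In particular $\sigma_{\tilde E}$, and with it $\sigma_E$, is absolutely continuous.

Put $\tau_k(\omega):=p_k(\cos\omega)$, so that $|\tau_k|\le1$ on $E$. By the density formula in Fact~\ref{inverse}, $e_{\tau_k}\dd\lambda$ is the symmetric lift to $\T$ of the restriction of $\sigma_{F_k}$ to $[-1,1]$. Hence $e_{\tau_k}\to e_E$ in $L^1(\lambda)$. \qed

\section{Proof of Theorem~\ref{second}}\label{appsecond}
1) Let Bob add independent white noise of covariance $\delta\mb I$. His new process fills $\T$, so the source is admissible with $E_X=E_Y=E_Z=\T$, and $a=1$, $b=0$. The matrix $\mb G$ becomes
\begin{align}
\mb G^\delta=\mb S_X^{-1/2}\mb S_{XY}(\mb S_Y+\delta\mb I)^{-1}\mb S_{YX}\mb S_X^{-1/2}.
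\end{align}
It increases as $\delta\downarrow0$. For almost every $\omega$ and every $t<1$, we have $t\mb G\preceq\mb G^\delta\preceq\mb G$ once $\delta$ is small. Thus $\beta_j(\mb G^\delta,\mb H)\uparrow\beta_j(\mb G,\mb H)$. The claim follows from part 1) of Theorem~\ref{main} and monotone convergence.

2) Almost everywhere, $\mb G=\mb0$ outside $E_X\cap E_Y$ and $\mb H=\mb0$ outside $E_Z$. If $\mb S_X$ or $\mb S_Y$ is nonsingular almost everywhere, then $E_X$ or $E_Y$ is $\T$. Since $e_A\ge1$ on $E_A$, the weights are $a=1_{E_X\cap E_Y\cap E_Z}$ and $b=1_{(E_X\cap E_Y)\setminus E_Z}$. Hence $\cL(\varphi_\mu)=\cL_0(\varphi_\mu)$ and $R=R_0$.

Otherwise, by Definition~\ref{adm}, neither $E_X$ nor $E_Y$ is $\T$, so each lies in a proper closed arc. By Fact~\ref{mono}, \eqref{arc} and rotation invariance, there is $\gamma>1$ with $a+b\ge\gamma$ almost everywhere on $E_X\cap E_Y$. Since $\varphi_\mu[\mb G,\mb0]\ge\varphi_\mu[\mb G,\mb H]$, we get $\cL(\varphi_\mu)\ge\gamma\cL_0(\varphi_\mu)$. If $r>0$ and $R(r)>0$, choose $\mu$ with $\cL(c_\mu)=r$. Then $0<\cL(\varphi_\mu)<\infty$, and
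\begin{align}
R_0(r)\le\mu r+\gamma^{-1}\cL(\varphi_\mu)<\mu r+\cL(\varphi_\mu)=R(r).
\end{align}
This completes the proof. \qed

\section{Review of Results on Potential Theory and Prediction}\label{review}
\begin{fact}[{\cite[Chapter~IV]{st}}]\label{mono}
If $E\subseteq F$ are compact subsets of the line or of the circle, of positive capacity, then the restriction of $\sigma_F$ to $E$ is at most $\sigma_E$.
\end{fact}

\begin{fact}[Bogatyr\"ev, Peherstorfer, Totik; see \cite{totik01} and {\cite[Chapter~5]{simon11}}]\label{inverse}
The endpoints of finitely many disjoint nondegenerate compact real intervals can be moved by arbitrarily small amounts so that their union becomes $F=\{z\in\mathbb C\colon p(z)\in[-1,1]\}$ for a real polynomial $p$ of some degree $d\ge1$. The equilibrium measure of such a set has Lebesgue density $|p'|/(\pi d\sqrt{1-p^2})$ on $F$.
\end{fact}

\begin{fact}[Szeg\H{o}'s theorem, in the matrix form of \cite{wm}]\label{szego}
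Let $\mb T_n$ be the covariance matrix of $n$ consecutive samples of a stationary vector process. If the absolutely continuous part of its spectral measure has density $\mb S$ with $\int\log\det\mb S\dd\lambda>-\infty$, then $\frac1n\log\det\mb T_n\to\int\log\det\mb S\dd\lambda$, regardless of the singular part.
\end{fact}

\begin{thebibliography}{99}
\bibitem{maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~733--742, 1993.
\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~1121--1132, 1993.
\bibitem{cn} I.~Csisz\'ar and P.~Narayan, ``Common randomness and secret key generation with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, pp.~344--366, 2000.
\bibitem{wo} S.~Watanabe and Y.~Oohama, ``Secret key agreement from vector Gaussian sources by rate limited public communication,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~6, pp.~541--550, 2011.
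\bibitem{lcv} J.~Liu, P.~Cuff, and S.~Verd\'u, ``Key capacity for product sources with application to stationary Gaussian processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~984--1005, 2016; arXiv:1409.5844.
\bibitem{lcv2} J.~Liu, P.~Cuff, and S.~Verd\'u, ``Secret key generation with limited interaction,'' arXiv:1601.00899.
\bibitem{xc} Y.~Xu and D.~Cao, ``Secret key generation from vector Gaussian sources with public and private communications,'' arXiv:2004.05086.
\bibitem{llb} L.~Luzzi, C.~Ling, and M.~R. Bloch, ``Optimal rate-limited secret key generation from Gaussian sources using lattices,'' arXiv:2206.10443.
\bibitem{htw} M.~Hayashi, H.~Tyagi, and S.~Watanabe, ``Secret key agreement: General capacity and second-order asymptotics,'' arXiv:1411.0735.
\bibitem{pinsker} M.~S. Pinsker, \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day, 1964.
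\bibitem{landau} H.~J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, pp.~37--52, 1967.
\bibitem{slepian} D.~Slepian, ``Prolate spheroidal wave functions, Fourier analysis, and uncertainty, V: The discrete case,'' \emph{Bell Syst. Tech. J.}, vol.~57, pp.~1371--1430, 1978.
\bibitem{totik00} V.~Totik, ``Asymptotics for Christoffel functions for general measures on the real line,'' \emph{J. Anal. Math.}, vol.~81, pp.~283--303, 2000.
\bibitem{simon09} B.~Simon, ``Weak convergence of CD kernels and applications,'' \emph{Duke Math. J.}, vol.~146, pp.~305--330, 2009.
\bibitem{totik09} V.~Totik, ``Universality and fine zero spacing on general sets,'' \emph{Ark. Mat.}, vol.~47, pp.~361--391, 2009.
\bibitem{totik01} V.~Totik, ``Polynomial inverse images and polynomial inequalities,'' \emph{Acta Math.}, vol.~187, pp.~139--160, 2001.
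\bibitem{bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{rozanov} Yu.~A. Rozanov, \emph{Stationary Random Processes}. Holden-Day, 1967.
\bibitem{st} E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{simon11} B.~Simon, \emph{Szeg\H{o}'s Theorem and Its Descendants}. Princeton University Press, 2011.
\bibitem{wm} N.~Wiener and P.~Masani, ``The prediction theory of multivariate stochastic processes, I,'' \emph{Acta Math.}, vol.~98, pp.~111--150, 1957.
\end{thebibliography}
\end{document}
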